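# A Short Proof of the PAC-Bayesian Bounds for Learning Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Zakerinia, Behjati and Lampert (2024) proved two generalization bounds for meta-learners that output a distribution over learning algorithms. We give a short, self-contained proof of both. Earlier derivations rest on Maurer's estimate of a binomial sum, combined with either a grid of temperature parameters or a comparison theorem for non-identically distributed variables. We replace all of this by a single integration of Hoeffding's lemma over an interval of length one. Both bounds then follow from the same event and the same chain of inequalities, with no loss in any constant.

## 1 Introduction

A learner that has little data for a new task can still succeed if it has seen related tasks before. *Meta-learning* uses such earlier tasks to decide how later ones will be learned, and *meta-learning theory* asks when this decision generalizes (Baxter, 2000). Since the work of Pentina & Lampert (2014), many of the answers have been PAC-Bayesian.

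Zakerinia et al. (2024) gave a particularly general answer. Their meta-learner selects a distribution over arbitrary learning algorithms, and each algorithm may be compared with its own learned distribution over priors. Their bounds contain two square-root terms, one for the finite number of tasks and one for the finite amount of data per task. Although the terms look alike, they are obtained in different ways. The first is imported from Maurer (2004). The second comes from a union bound over a grid of parameters, followed by rounding and optimization. The latter argument is carried out once for each of the two theorems.

**Our contribution is a proof of both theorems from one elementary lemma, which requires only Hoeffding's lemma and Jensen's inequality.** The lemma controls both square-root terms. The complete argument is in Section 4, and the textbook facts it uses are proved in Appendix A.

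## 2 Background

We work in the setting of Zakerinia et al. (2024). Write $\mathcal M(X)$ for the probability distributions on a space $X$. Fix a sample space $\mathcal Z$, a model set $\mathcal F$ and a loss $\ell:\mathcal Z\times\mathcal F\to[0,1]$. For $Q\in\mathcal M(\mathcal F)$, put $\ell(z,Q)=\mathbb E_{f\sim Q}\,\ell(z,f)$.

A *task* $(D,S)$ consists of a distribution $D\in\mathcal M(\mathcal Z)$ and a list $S$ of $m$ points that, given $D$, are i.i.d. from $D$. The training tasks $(D_1,S_1),\dots,(D_n,S_n)$ are independent draws from an environment $\tau$. A *learning algorithm* $A$ maps a dataset $S$ to a distribution $A(S)\in\mathcal M(\mathcal F)$, and $\mathcal A$ is a fixed set of such algorithms. As usual, all maps are assumed measurable.

### 2.1 PAC-Bayesian Learning

Besides the inequalities of Jensen and Markov, we use three standard facts. The first is *Hoeffding's lemma* (Hoeffding, 1963): for a random variable $U\in[0,1]$ and any $\lambda\in\mathbb R$,

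$$\mathbb E\,e^{\lambda(\mathbb EU-U)}\le e^{\lambda^2/8}.\tag{1}$$

The second is the *change of measure inequality* (Donsker & Varadhan, 1975): for distributions $\nu,\mu$ and a bounded function $g$,

$$\mathbb E_\nu\, g\le \mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu\, e^{g}.\tag{2}$$

The third is additivity over products:

$$\mathrm{KL}(Q_1\otimes\dots\otimes Q_n\,\|\,P^{\otimes n})=\sum_{i=1}^n\mathrm{KL}(Q_i\|P).\tag{3}$$

The classical way to prove a square-root bound is to apply (2) to $2NX^2$, where $X$ is the deviation of an average of $N$ losses from its mean. The work then lies in bounding $\mathbb E\,e^{2NX^2}$. Integrating Hoeffding's tail inequality, in the manner of McAllester (2003), gives a bound of order $N$. A standard sub-Gaussian estimate gives $\sqrt N$, but with $2(N-1)$ in the exponent (Hellström & Durisi, 2020). The task-level term below has both the exponent $2N$ and the bound $2\sqrt N$.

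This combination is normally taken from Maurer (2004), who treats the binary relative entropy $\mathrm{kl}$ for i.i.d. variables. He reduces to Bernoulli variables, applies Stirling's formula to a binomial sum, and compares the result with a beta integral. This gives $2\sqrt N$ for $N\ge8$, leaving smaller $N$ to be checked separately. Pinsker's inequality then converts $\mathrm{kl}$ to a square.

### 2.2 PAC-Bayesian Meta-Learning

Pentina & Lampert (2014) introduced distributions over priors and split the generalization gap into a part between tasks and a part within tasks. Amit & Meir (2018) and Rezazadeh (2022), among others, developed this scheme, and Zakerinia et al. (2024) extended it from priors to algorithms. We keep the same split.

The most direct route to their main theorem that we know is that of Zakerinia & Lampert (2025), which builds on Guan & Lu (2022). It compares the $mn$ losses, whose means differ between tasks, with i.i.d. Bernoulli variables, so that Maurer's estimate applies at both levels. For equal sample sizes, their sample-centric bound and Pinsker's inequality yield the main theorem with an improved logarithmic term. This avoids the grid, but **both existing routes depend on the binary relative entropy and on Maurer's estimate of its exponential moment.** The proof below needs neither.

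## 3 Main Results

The risk of an algorithm on future tasks and its empirical risk are

$$\mathcal R(A)=\mathbb E_{(D,S)\sim\tau}\,\mathbb E_{z\sim D}\,\ell(z,A(S)),\qquad \widehat{\mathcal R}(A)=\frac1{mn}\sum_{i=1}^n\sum_{z\in S_i}\ell(z,A(S_i)).$$

For a *meta-posterior* $\rho\in\mathcal M(\mathcal A)$, we write $\mathcal R(\rho)$ and $\widehat{\mathcal R}(\rho)$ for their averages over $A\sim\rho$.

A *meta-prior* $\pi\in\mathcal M(\mathcal A)$ and a *hyper-prior mapping* $\mathcal P:\mathcal A\to\mathcal M(\mathcal M(\mathcal F))$ are chosen before the tasks are drawn. The meta-posterior and a *hyper-posterior mapping* $\mathcal Q:\mathcal A\to\mathcal M(\mathcal M(\mathcal F))$ may depend on the data. The complexity of an algorithm is

$$C(A,\mathcal Q,\mathcal P)=\mathrm{KL}(\mathcal Q(A)\|\mathcal P(A))+\mathbb E_{P\sim\mathcal Q(A)}\sum_{i=1}^n\mathrm{KL}(A(S_i)\|P).$$

**Theorem 3.1.** *Fix $m,n\ge1$, $\pi$, $\mathcal P$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over the training tasks, all $\rho$ and $\mathcal Q$ simultaneously satisfy*

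$$\big|\mathcal R(\rho)-\widehat{\mathcal R}(\rho)\big|\le\sqrt{\frac{\mathrm{KL}(\rho\|\pi)+\log\frac{4\sqrt n}{\delta}}{2n}}+\sqrt{\frac{\mathrm{KL}(\rho\|\pi)+\mathbb E_{A\sim\rho}\,C(A,\mathcal Q,\mathcal P)+\log\frac{4\sqrt{mn}}{\delta}}{2mn}}.$$

When one hyper-prior serves all algorithms, the second term becomes smaller.

**Theorem 3.2.** *Suppose in addition that $\mathcal P(A)$ does not depend on $A$. With probability at least $1-\delta$ over the training tasks, all $\rho$ and $\mathcal Q$ simultaneously satisfy*

$$\big|\mathcal R(\rho)-\widehat{\mathcal R}(\rho)\big|\le\sqrt{\frac{\mathrm{KL}(\rho\|\pi)+\log\frac{4\sqrt n}{\delta}}{2n}}+\mathbb E_{A\sim\rho}\sqrt{\frac{C(A,\mathcal Q,\mathcal P)+\log\frac{4\sqrt{mn}}{\delta}}{2mn}}.$$

### 3.1 Discussion

**Complexity terms.** Theorems 3.1 and 3.2 of Zakerinia et al. (2024) are the one-sided versions of these statements, with the larger quantity $\log\frac{8mn}{\delta}+1$ in place of $\log\frac{4\sqrt{mn}}\delta$. Both are therefore recovered at full strength. The smaller logarithm in Theorem 3.1 already follows from Zakerinia & Lampert (2025), so our claim concerns the proof.

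**Difference between the theorems.** The two proofs coincide up to inequality (9), which holds for each algorithm separately. It contains a term that depends on $A$ only through $\mathcal P(A)$. In general, averaging this term over $\rho$ costs $\mathrm{KL}(\rho\|\pi)$. For a shared hyper-prior the term is constant in $A$, and this cost does not arise.

**Comparison with previous works.** Table 1 lists what each proof uses once its cited results are unfolded. Everything in the last four rows is replaced by the proof of Lemma 4.1. The additional tools do give Zakerinia & Lampert (2025) fast-rate bounds in $\mathrm{kl}$ form, which our argument does not provide.

*Table 1: Ingredients of the three proofs.*

| Ingredient | Zakerinia et al. (2024) | Zakerinia & Lampert (2025) | This work |
|---|:-:|:-:|:-:|
| Jensen, Markov, basic properties of KL | ✓ | ✓ | ✓ |
| Hoeffding's lemma | ✓ | – | ✓ |
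| Bernoulli reduction, Stirling's formula, beta integral | ✓ | ✓ | – |
| Convexity of $\mathrm{kl}$, Pinsker's inequality | ✓ | ✓ | – |
| Comparison of unequal means with equal means | – | ✓ | – |
| Parameter grid, rounding, case distinction | ✓ | – | – |

**Origin of the technique.** The inequality in Lemma 4.1 is a known consequence of the $\mathrm{kl}$ route. Our derivation of it is an instance of the *method of mixtures* (Robbins, 1970). Bounding a mixture from below by a small neighborhood of the best parameter is familiar from online learning (Blum & Kalai, 1999; Koolen & van Erven, 2015). In a related direction, Jang et al. (2023) obtain Maurer-type bounds from the regret of a betting algorithm. What we add is the observation that a uniform mixture over the range of the deviation itself reaches the constant $2\sqrt N$ directly, for every $N$ and without identical distributions.

## 4 Proof

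Part I proves the moment bound, Part II uses it to define one event of high probability, and Part III is deterministic.

**Part I.**

**Lemma 4.1.** *Let $\bar U$ be the average of $N\ge1$ independent random variables in $[0,1]$, and let $X=\mathbb E\bar U-\bar U$. Then $\mathbb E\,e^{2NX^2}\le2\sqrt N$.*

*Proof.* The variable $X$ lies in the non-random interval $I=[\mathbb E\bar U-1,\,\mathbb E\bar U]$ of length one. For fixed $s\in\mathbb R$, independence and (1) with $\lambda=4s$ give $\mathbb E\,e^{4NsX-2Ns^2}\le1$. Completing the square and integrating over $s\in I$, we get

$$\mathbb E\Big[e^{2NX^2}\int_Ie^{-2N(s-X)^2}\,ds\Big]\le1.\tag{4}$$

Every $x\in I$ lies in a subinterval $[x-a,x+b]\subseteq I$ with $a,b\ge0$ and $a+b=1/\sqrt N$. The mean of $(s-x)^2$ over this subinterval is $\frac{a^3+b^3}{3(a+b)}\le\frac1{3N}$. By Jensen's inequality and $e^2<8$,

$$\int_Ie^{-2N(s-x)^2}\,ds\ \ge\ \frac{e^{-2/3}}{\sqrt N}\ \ge\ \frac1{2\sqrt N}.$$

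Substituting this into (4) proves the claim. ∎

**Part II.** For an algorithm $A$ and for a tuple of models $\mathbf f=(f_1,\dots,f_n)$, let

$$\widetilde{\mathcal R}(A)=\frac1n\sum_{i=1}^n\mathbb E_{z\sim D_i}\ell(z,A(S_i)),\qquad \Delta(\mathbf f)=\frac1n\sum_{i=1}^n\Big[\mathbb E_{z\sim D_i}\ell(z,f_i)-\frac1m\sum_{z\in S_i}\ell(z,f_i)\Big],$$

and write $\widetilde{\mathcal R}(\rho)=\mathbb E_{A\sim\rho}\widetilde{\mathcal R}(A)$. Define

$$V(P)=\mathbb E_{\mathbf f\sim P^{\otimes n}}\,e^{2mn\Delta(\mathbf f)^2},\qquad W(A)=\mathbb E_{P\sim\mathcal P(A)}V(P),$$

$$Y_1=\mathbb E_{A\sim\pi}\,e^{2n(\mathcal R(A)-\widetilde{\mathcal R}(A))^2},\qquad Y_2=\mathbb E_{A\sim\pi}W(A).\tag{5}$$

Lemma 4.1 applies at both levels.

- For fixed $A$, the quantity $\widetilde{\mathcal R}(A)$ is an average of $n$ independent variables in $[0,1]$, one per task, and its mean is $\mathcal R(A)$.
- For fixed $\mathbf f$, and conditionally on $D_1,\dots,D_n$, the $mn$ losses in $\Delta(\mathbf f)$ are independent, and $\Delta(\mathbf f)$ is their expected average minus their average.

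Since $\pi$ and $\mathcal P$ do not depend on the tasks, exchanging expectations gives $\mathbb EY_1\le2\sqrt n$ and $\mathbb EY_2\le2\sqrt{mn}$. By Markov's inequality, each of the inequalities

$$Y_1\le\frac{4\sqrt n}\delta,\qquad Y_2\le\frac{4\sqrt{mn}}\delta\tag{6}$$

fails with probability at most $\delta/2$. Both therefore hold on an event of probability at least $1-\delta$, and this event does not involve $\rho$ or $\mathcal Q$.

**Part III.** Fix tasks that satisfy (6), and let $\rho$ and $\mathcal Q$ be arbitrary. Every function to which we apply (2) takes values in $[0,2mn]$. Jensen's inequality for the square, followed by (2), gives

$$2n\big(\mathcal R(\rho)-\widetilde{\mathcal R}(\rho)\big)^2\le\mathrm{KL}(\rho\|\pi)+\log Y_1.\tag{7}$$

For any $A$, the difference $\widetilde{\mathcal R}(A)-\widehat{\mathcal R}(A)$ is the mean of $\Delta$ under $A(S_1)\otimes\dots\otimes A(S_n)$. The same two steps and (3) therefore give, for every $P\in\mathcal M(\mathcal F)$,

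$$2mn\big(\widetilde{\mathcal R}(A)-\widehat{\mathcal R}(A)\big)^2\le\sum_{i=1}^n\mathrm{KL}(A(S_i)\|P)+\log V(P).\tag{8}$$

Average (8) over $P\sim\mathcal Q(A)$, and apply (2) with $g=\log V$, $\nu=\mathcal Q(A)$ and $\mu=\mathcal P(A)$. For every $A$, this yields

$$2mn\big(\widetilde{\mathcal R}(A)-\widehat{\mathcal R}(A)\big)^2\le C(A,\mathcal Q,\mathcal P)+\log W(A).\tag{9}$$

**Proof of Theorem 3.1.** Average (9) over $A\sim\rho$. Use Jensen's inequality on the left, and (2) with $g=\log W$, $\nu=\rho$ and $\mu=\pi$ on the right:

$$2mn\big(\widetilde{\mathcal R}(\rho)-\widehat{\mathcal R}(\rho)\big)^2\le\mathbb E_{A\sim\rho}\,C(A,\mathcal Q,\mathcal P)+\mathrm{KL}(\rho\|\pi)+\log Y_2.\tag{10}$$

Insert (6) into (7) and (10), take square roots, and use the triangle inequality. ∎

**Proof of Theorem 3.2.** If $\mathcal P$ is constant, then $W(A)=Y_2$ for every $A$. Insert (6) into (7) and (9) and take square roots. Average the second of the resulting inequalities over $A\sim\rho$, and use the triangle inequality. ∎

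## 5 Conclusion

We derived both bounds of Zakerinia et al. (2024) from one moment inequality and repeated changes of measure. The moment inequality needs only an integration of Hoeffding's lemma over the range of the deviation. Because it does not require identical distributions, it treats generalization between tasks and within tasks in the same way.

## A Proofs of the Standard Facts

For completeness, we include the usual proofs of (1)–(3).

**Proof of (1).** The function $\psi(\lambda)=\log\mathbb E\,e^{\lambda(\mathbb EU-U)}$ satisfies $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $U$ under the law reweighted in proportion to $e^{-\lambda U}$. This variance is at most $1/4$, because $|U-\frac12|\le\frac12$. Taylor's theorem gives $\psi(\lambda)\le\lambda^2/8$. ∎

**Proof of (2).** We may assume $\mathrm{KL}(\nu\|\mu)<\infty$, so that $h=d\nu/d\mu$ exists. By Jensen's inequality,

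$$\mathbb E_\nu\, g-\mathrm{KL}(\nu\|\mu)=\mathbb E_\nu\log\frac{e^g}h\le\log\mathbb E_\nu\frac{e^g}h\le\log\mathbb E_\mu\, e^g.\qquad∎$$

**Proof of (3).** If some $Q_i$ has no density with respect to $P$, both sides are infinite. Otherwise, the product has density $\prod_i\frac{dQ_i}{dP}(f_i)$ with respect to $P^{\otimes n}$. Taking its logarithm and integrating against $Q_1\otimes\dots\otimes Q_n$ gives the claim. ∎
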